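# Axiomatizing Causal Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural equations with feedback are usually justified as describing the equilibrium of a process in time. This paper determines which causal models over a finite signature can be justified in this way, and axiomatizes the resulting counterfactual logics. The processes are networks of deterministic mechanisms with arbitrary private memory, which must, under every intervention, reach an equilibrium that does not depend on where they start. The answer depends on timing. (1) With a common clock, exactly the uniquely solvable models arise, so the axioms of Galles, Pearl, and Halpern are complete. Indeed, one family of lag filters, exponentially long and depending only on the signature, makes all these models converge without adding a variable or an edge. (2) If the mechanisms act one at a time in arbitrary order, the models that arise are exactly the uniquely solvable ones with a closest-world semantics. (3) If signals can suffer arbitrary order-preserving delays, there is still a complete axiomatization, but it is undecidable whether a given model arises. This is so even for three variables, with the finite ranges given as part of the input.

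## 1. Introduction

A causal model with feedback may say that $X$ is determined by $Y$ while $Y$ is determined by $X$. Since causes precede their effects, such a model needs an explanation. The usual one, which goes back to Strotz and Wold (1960), is that the model records where some process comes to rest.

Halpern (2000) appeals to this reading when he axiomatizes nonrecursive models. He suggests replacing each variable by a time series whose terms depend only on earlier terms, and viewing solutions as limits. In a similar spirit, Galles and Pearl (1998) explain their reversibility axiom as the absence of memory. Neither paper proves that the reading is available, and the obvious attempt fails. Halpern's first example, $X=Y$ and $Y=-X$ over $\{-1,0,1\}$, has a unique solution under every intervention. But the process $X_{t+1}=Y_t$, $Y_{t+1}=-X_t$ cycles forever unless it starts at that solution.

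This leaves two questions:

- Which causal models describe the equilibria of a process?
- What is the logic of counterfactuals about those equilibria?

I answer both for finite signatures and deterministic mechanisms, under three assumptions about timing. In this summary, the equilibrium must be reached under every intervention and must not depend on the starting point.

1. **Synchronous processes.** Exactly the uniquely solvable models arise, so Halpern's system $\mathrm{AX}_{\rm uniq}$ is complete. The process can be obtained by passing the right-hand side of each equation through a filter with finite, though exponentially long, lags. The filters are chosen before the equations are known, and no variable looks at its own past.
2. **Sequential processes.** If the mechanisms act one at a time in arbitrary order, a uniquely solvable model arises exactly when it has a closest-world semantics in the sense of Stalnaker (1968) and Lewis (1973). Thus the uniquely solvable models that have no such semantics are those that need a clock.
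3. **Processes with delays.** If signals take arbitrarily long to arrive but never overtake one another, one further axiom scheme gives completeness. However, membership in the resulting class is undecidable for models with three variables. The logic is undecidable too when the signature is part of the input, although it is propositional and every signature is finite.

I also characterize the models that arise in each case if the equilibrium may depend on the starting point.

Earlier work on causal equilibria mostly starts from a particular kind of process. Fisher (1970) derives conditions for a simultaneous model to be the limit of its own lagged version. Mooij, Janzing, and Schölkopf (2013) obtain models from stable differential equations, and Rubenstein et al. (2017) obtain them from contractive linear processes. I start from the model and quantify over processes.

The closest precedents for the first result are the stabilization of linear systems by widely separated speeds (Fisher & Fuller, 1958), an idea that I use, and uncoupled dynamics for pure Nash equilibria (Hart & Mas-Colell, 2006; Jaggard, Lutz, Schapira, & Wright, 2014). In those dynamics every player sees every action and follows the protocol. Here a variable sees only its parents, and an unknown set of variables has been frozen by an intervention.

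The logical half of the second result is essentially known. Halpern (2013) showed that uniquely solvable models need not have a closest-world semantics, and Zhang (2013) and Fang and Zhang (2023) characterized the models that do. What I add is the temporal meaning of this class.

The third result contrasts with the classical theory of asynchronous iteration, where signals may overtake one another. There, convergence over finite ranges is governed by a decidable condition on nested boxes (Bertsekas, 1983; Üresin & Dubois, 1990).

Section 2 defines models, processes, and the language. Section 3 characterizes the models, Section 4 gives the axiomatizations, and Section 5 treats the decision problem. Section 6 concludes. The longer proofs are in the appendix.

## 2. Syntax and Semantics

The models and the language are those of Halpern (2000), in slightly shorter notation.

### 2.1 Causal Models

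A *signature* $\mathcal S=(\mathcal U,\mathcal V,\mathcal R)$ has finitely many exogenous variables $\mathcal U$ and endogenous variables $\mathcal V$. Each variable $X$ has a finite range $\mathcal R(X)$ with at least two elements. A *context* $u$ assigns values to $\mathcal U$, and a *state* $v$ assigns values to $\mathcal V$. I write $v_{-X}$ for $v$ without its $X$ component.

A *causal model* $T$ gives, for each $X\in\mathcal V$, a function $F_X(u,v_{-X})$ with values in $\mathcal R(X)$. The *parents* of $X$ are the endogenous variables on which $F_X$ depends.

An *intervention* $\alpha$ assigns values to some endogenous variables, and the others are *free*. A *solution* under $(u,\alpha)$ is a state $v$ that agrees with $\alpha$ and has $v_X=F_X(u,v_{-X})$ for every free $X$. The class $\mathcal T_{\rm uniq}(\mathcal S)$ consists of the *uniquely solvable* models, those with exactly one solution under every $(u,\alpha)$. The class $\mathcal T_{\rm rec}(\mathcal S)$ consists of the models whose parent relation is acyclic. I omit $\mathcal S$ when it is understood.

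### 2.2 Causal Processes

A *mechanism* for $X$ has a nonempty, possibly infinite, set $Q_X$ of internal states, an output map $o_X:Q_X\to\mathcal R(X)$, and a transition function $\delta_X(u,q,y)\in Q_X$. Here $q\in Q_X$, and $y$ assigns values to $\mathcal V-\{X\}$. A *process* consists of one mechanism for each endogenous variable.

A *run* under $(u,\alpha)$ is a sequence of states $v(0),v(1),\ldots$ with a starting time $t_0$. The states before $t_0$ are arbitrary, and represent whatever happened before the intervention. For $t\ge t_0$, the following conditions hold.

- The state $v(t)$ agrees with $\alpha$. Each free $X$ has an internal state $q_X(t)$, and $v_X(t)=o_X(q_X(t))$. The initial states $q_X(t_0)$ are arbitrary.
- Some set of free variables is *active* at time $t$. Each free variable is active infinitely often.
- For each free $X$ and each $Y\ne X$, there is a *reading time* $\tau_{XY}(t)\in\{0,\ldots,t\}$. Each function $\tau_{XY}$ is nondecreasing and unbounded.
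- An inactive free variable keeps its internal state, while an active one moves to
$$q_X(t+1)=\delta_X\bigl(u,\;q_X(t),\;(v_Y(\tau_{XY}(t)))_{Y\ne X}\bigr).$$

Thus $X$ may miss a value of $Y$ or read it repeatedly, but it never reads an older value after a newer one. I consider three *regimes*, that is, three sets of permitted runs.

1. In the *synchronous* regime, all free variables are always active and $\tau_{XY}(t)=t$.
2. In the *sequential* regime, at most one variable is active at a time and $\tau_{XY}(t)=t$.
3. In the *delayed* regime, all runs are permitted.

A process *converges* in a regime if each of its runs in that regime is eventually constant. It *settles* if, in addition, the limit depends only on $(u,\alpha)$.

A process *implements* $T$ if each mechanism, taken alone, obeys its equation in the long run:

> (∗) For all $X$, $u$, and $y$, iterating $\delta_X(u,\cdot,y)$ from any internal state gives outputs that are eventually always $F_X(u,y)$.

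A process implements at most one model. Every model has a *plain implementation*, in which $Q_X=\mathcal R(X)$, $o_X$ is the identity, and $\delta_X(u,q,y)=F_X(u,y)$.

**Lemma 2.1:** *Fix a regime.*

*(a) If a process implements $T$, the limits of its eventually constant runs under $(u,\alpha)$ are exactly the solutions of $T$ under $(u,\alpha)$.*

*(b) A process settles iff it converges and implements a model in $\mathcal T_{\rm uniq}$.*

**Proof:** In a run with limit $v$, each free $X$ eventually reads only $v_{-X}$, and it is active infinitely often. By (∗), $v$ is a solution. Conversely, let $v$ be a solution. By (∗), each free $X$ has an internal state from which the constant input $v_{-X}$ gives the constant output $v_X$. A run that starts at time 0 in these internal states stays at $v$. This proves (a), and hence the "if" direction of (b).

Suppose that a process settles. Let $F_X(u,y)$ be the limiting value of $X$ when all other variables are set to $y$. Iterating $\delta_X(u,\cdot,y)$ gives a run in all three regimes, so (∗) holds. By (a), the model has exactly one solution under each $(u,\alpha)$. ∎

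Let $\mathcal T_{\rm syn}$, $\mathcal T_{\rm seq}$, and $\mathcal T_{\rm del}$ consist of the models implemented by *some* process that settles in the synchronous, sequential, and delayed regime, respectively.

### 2.3 Formulas

The language $\mathcal L_{\rm uniq}(\mathcal S)$ consists of the Boolean combinations of atoms $[\alpha]X(u)=x$. Such an atom is true in a uniquely solvable model if $X$ has value $x$ in the solution under $(u,\alpha)$. It is true of a settling process if $X$ has value $x$ in the limit under $(u,\alpha)$.

By Lemma 2.1, a settling process and the model it implements satisfy the same formulas. The logics of the three kinds of equilibrium are therefore the logics of $\mathcal T_{\rm syn}$, $\mathcal T_{\rm seq}$, and $\mathcal T_{\rm del}$.

## 3. Characterizing Equilibrium Models

There are two obstructions to convergence besides the lack of a solution.

A *correction* in context $u$ takes a state $v$ with $v_X\ne F_X(u,v_{-X})$ and changes $X$ alone, to $F_X(u,v_{-X})$. The first obstruction is a cycle of corrections.

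For the second, define an *oscillation* of period $N$ to consist of

- a nonconstant sequence of states $v(t)$, $t\in\mathbb Z$, with $v(t+N)=v(t)$, and
- nondecreasing maps $\sigma_{XY}:\mathbb Z\to\mathbb Z$ with $\sigma_{XY}(t+N)=\sigma_{XY}(t)+N$.

There is one such map for each *moving* variable $X$ (one for which $v_X$ is not constant) and each $Y\ne X$. A model *sustains* the oscillation in context $u$ if
$$v_X(t)=F_X\bigl(u,(v_Y(\sigma_{XY}(t)))_{Y\ne X}\bigr)$$
for every moving $X$ and every $t$.

**Theorem 3.1:** *A causal model $T$ over a finite signature has an implementation that converges*

*(a) in the synchronous regime iff it has a solution under every $(u,\alpha)$;*

*(b) in the sequential regime iff it has no cycle of corrections in any context;*

*(c) in the delayed regime iff it sustains no oscillation in any context, and in this case $T\in\mathcal T_{\rm uniq}$.*

*In each case the mechanisms can be taken to have finitely many internal states and to read only their parents.*

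The proof is in the appendix. The observation that asynchronous convergence forces uniqueness is a simple relative of a theorem of Jaggard, Schapira, and Wright (2011).

It follows that $\mathcal T_{\rm syn}=\mathcal T_{\rm uniq}$. However, the mechanisms used for part (a) have private counters, and Halpern's temporal equations have no place for these. For uniquely solvable models, a much more restricted kind of process suffices.

**Theorem 3.2:** *Let $\mathcal S$ be a finite signature, let $D\ge0$ be an integer, and put*
$$L=(D+1)\prod_{X\in\mathcal V}\bigl(6|\mathcal R(X)|+13\bigr).$$
*There are functions $f_X:\mathcal R(X)^L\to\mathcal R(X)$, with $f_X(x,\ldots,x)=x$, that have the following property for every $T\in\mathcal T_{\rm uniq}(\mathcal S)$ and every $(u,\alpha)$. Suppose that for all $t\ge0$ the state $v(t)$ agrees with $\alpha$, and every free $X$ satisfies*
$$v_X(t)=f_X\bigl(y_X(t-L),\ldots,y_X(t-1)\bigr),\qquad y_X(t)=F_X\bigl(u,(v_Y(t-d_{XY}(t)))_{Y\ne X}\bigr).$$
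*The delays $d_{XY}(t)\in\{0,\ldots,D\}$ and all values at negative times are arbitrary. Then $v(t)$ is the solution under $(u,\alpha)$ for all $t\ge L$.*

This too is proved in the appendix. With $D=0$, it gives temporal equations
$$X_t=f_X\bigl(F_X(u,v_{-X}(t-L)),\ldots,F_X(u,v_{-X}(t-1))\bigr).$$
This system is recursive, and $X_t$ depends only on the variables on which $F_X$ depends. Erasing the time subscripts gives back the original equation. The construction is also modular, since changing one structural equation changes only the corresponding temporal equation.

A polynomial settling time should not be expected from filters of this generality. A uniquely solvable model with binary variables and one context is a unique sink orientation of a cube (Szabó & Welzl, 2001), and simulating the process finds the sink with one vertex evaluation per step. A superpolynomial lower bound for finding the sink has recently been announced (arXiv:2612.37748).

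Say that $T\in\mathcal T_{\rm uniq}$ has a *closest-world semantics* if, for each $u$, there is a linear order on states such that the solution under each $(u,\alpha)$ is the least state that agrees with $\alpha$. The next theorem follows from Theorem 3.1 by the usual passage from acyclic improvement to a potential (Monderer & Shapley, 1996).

**Theorem 3.3:** *A model is in $\mathcal T_{\rm seq}$ iff it is uniquely solvable and has a closest-world semantics.*

**Proof:** By Lemma 2.1 and Theorem 3.1, $\mathcal T_{\rm seq}$ consists of the uniquely solvable models with no cycle of corrections. Given such a model and a context, order the states so that every correction leads downward. In the least state that agrees with $\alpha$, no free variable can be corrected, so that state is the solution.

Conversely, correcting $X$ in $v$ produces the solution under the intervention $v_{-X}$. In a closest-world order, this state is below $v$, so there is no cycle. ∎

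A recursive model sustains no oscillation, because some moving variable would have no moving parent. We therefore have
$$\mathcal T_{\rm rec}\subseteq\mathcal T_{\rm del}\subseteq\mathcal T_{\rm seq}\subseteq\mathcal T_{\rm syn}=\mathcal T_{\rm uniq}.$$

For binary variables, $\mathcal T_{\rm del}$ consists of the models that can always be solved one variable at a time. This is the analogue in the present setting of the exactness of ternary simulation for circuits (Brzozowski & Seger, 1995; Mendler, Shiple, & Berry, 2012).

**Proposition 3.4:** *Suppose that every endogenous variable has range $\{0,1\}$. Then $T\in\mathcal T_{\rm del}$ iff, for every $(u,\alpha)$ with a free variable, some free $X$ has $F_X(u,\cdot)$ constant on the states that agree with $\alpha$.*

**Proof:** If $T$ sustains an oscillation, the condition fails for the intervention that fixes the nonmoving variables.

Conversely, suppose that the condition fails for $(u,\alpha)$. Put $v_X(t)=t\bmod 2$ for each free $X$, and keep the other variables as in $\alpha$. For each free $X$, choose arguments $y^0,y^1$ that agree with $\alpha$ and have $F_X(u,y^i)=i$. For free $Y\ne X$, put $\sigma_{XY}(0)=y^0_Y$, and choose $\sigma_{XY}(1)\in\{y^0_Y,y^0_Y+1\}$ with parity $y^1_Y$. Extend by $\sigma_{XY}(t+2)=\sigma_{XY}(t)+2$. For the other $Y$, use the identity. Then $T$ sustains this oscillation. ∎

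**Example 3.5:** Each of the three inclusions is strict for some signature.

The model $X=Y$, $Y=\max(X-1,0)$ over $\{0,1,2\}$ is not recursive. Its plain implementation converges with any delays, since a positive value decreases on each trip around the loop.

Next, consider the binary model
$$X_1=\neg X_2\vee X_3,\qquad X_2=\neg X_1\wedge X_3,\qquad X_3=X_1\wedge\neg X_2.$$
Every correction moves to the right in the list $001,011,111,110,010,000,100,101$, and only the last state has no correction. Fixing any variable makes one of the other two equations constant. So the model is in $\mathcal T_{\rm seq}$. By Proposition 3.4, it is not in $\mathcal T_{\rm del}$.

Finally, Halpern's model $X=Y$, $Y=-X$ has the cycle of corrections $(1,1)$, $(1,-1)$, $(-1,-1)$, $(-1,1)$. It is the equilibrium of a synchronous process, but of no sequential one. ∎

## 4. Complete Axiomatizations

Each axiom instance below concerns a single context $u$, which I suppress. If $\beta$ is an intervention, then $[\alpha]\beta$ abbreviates the conjunction of the atoms $[\alpha]X=x$ over the assignments $X\gets x$ in $\beta$.

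The system $\mathrm{AX}_{\rm uniq}(\mathcal S)$ consists of modus ponens and the following axioms (Galles & Pearl, 1998; Halpern, 2000).

- **C0.** Propositional tautologies.
- **C1.** $[\alpha]X=x\Rightarrow\neg([\alpha]X=x')$, for $x\ne x'$. (equality)
- **C2.** $\bigvee_{x\in\mathcal R(X)}[\alpha]X=x$. (definiteness)
- **C3.** $([\alpha]W=w\wedge[\alpha]Y=y)\Rightarrow[\alpha,W\gets w]Y=y$. (composition)
- **C4.** $[\alpha,X\gets x]X=x$. (effectiveness)
- **C5.** $([\alpha,W\gets w]Y=y\wedge[\alpha,Y\gets y]W=w)\Rightarrow[\alpha]Y=y$, for $W\ne Y$. (reversibility)

Halpern (2000, Theorem 3.2) proves that this system is sound and complete for $\mathcal L_{\rm uniq}(\mathcal S)$ with respect to $\mathcal T_{\rm uniq}(\mathcal S)$. I need two more schemes.

- **Loop.** $([\alpha_0]\alpha_1\wedge[\alpha_1]\alpha_2\wedge\cdots\wedge[\alpha_k]\alpha_0)\Rightarrow[\alpha_0]\alpha_k$.
- **Osc.** For each oscillation $(v,\sigma)$ of period $N$,
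$$\neg\bigwedge_{X\text{ moving}}\ \bigwedge_{t=1}^{N}\ \bigl[(Y\gets v_Y(\sigma_{XY}(t)))_{Y\ne X}\bigr]\,X=v_X(t).$$

Loop is due to Kraus, Lehmann, and Magidor (1990), and Zhang (2013) uses a cycle condition of this kind for causal models. An oscillation is a finite object defined without reference to any model, so the instances of Osc can be listed effectively from the signature.

Let $\mathrm{AX}_{\rm seq}$ be $\mathrm{AX}_{\rm uniq}$ with Loop, and let $\mathrm{AX}_{\rm del}$ be $\mathrm{AX}_{\rm uniq}$ with Osc.

**Theorem 4.1:** *For every finite signature, $\mathrm{AX}_{\rm uniq}$, $\mathrm{AX}_{\rm seq}$, and $\mathrm{AX}_{\rm del}$ are sound and complete for $\mathcal L_{\rm uniq}$ with respect to $\mathcal T_{\rm syn}$, $\mathcal T_{\rm seq}$, and $\mathcal T_{\rm del}$, respectively.*

The proof, which is short given the results of Section 3, is in the appendix.

## 5. Decision Procedures

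Take the signature to be part of the input. It has finitely many models, and membership in $\mathcal T_{\rm syn}$ or $\mathcal T_{\rm seq}$ can be checked by inspection. Validity is therefore decidable for these two classes. For $\mathcal T_{\rm del}$, Theorem 3.1 gives a finite witness of nonmembership, but no bound on its size.

**Theorem 5.1:** *Given the tables of a uniquely solvable model with three endogenous variables, finite ranges, and no exogenous variables, both of the following questions are undecidable.*

*(a) Is the model in $\mathcal T_{\rm del}$?*

*(b) Is it true that, for all positive integer lags $d_{XY}$ and all initial histories, the sequence defined by $v_X(t)=F_X((v_Y(t-d_{XY}))_{Y\ne X})$ is eventually constant?*

The proof is in the appendix.

**Corollary 5.2:** *Given a finite signature $\mathcal S$ and a formula of $\mathcal L_{\rm uniq}(\mathcal S)$, satisfiability in $\mathcal T_{\rm del}(\mathcal S)$ is undecidable, even for conjunctions of atoms over three endogenous variables. Hence provability in $\mathrm{AX}_{\rm del}(\mathcal S)$ is undecidable when $\mathcal S$ is part of the input.*

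**Proof:** Given a model $T$ as in Theorem 5.1, take the conjunction of all atoms $[\mathcal V-\{X\}\gets y]X=F_X(y)$. No other model over the signature satisfies it. So it is satisfiable in $\mathcal T_{\rm del}$ iff $T\in\mathcal T_{\rm del}$. The second claim follows from Theorem 4.1. ∎

Three variables are needed. With two, let $h(x)=F_X(u,F_Y(u,x))$. Then $T\in\mathcal T_{\rm del}$ iff, in each context, some iterate of $h$ is constant. Indeed, the set $\Phi$ of values of $X$ in a sustained oscillation has at least two elements and satisfies $\Phi\subseteq h(\Phi)$, so no iterate is constant. Conversely, if no iterate is constant, then $h$ has two fixed points or a longer cycle. This gives two solutions or a cycle of corrections.

By Proposition 3.4, the problem is also decidable for any number of binary variables.

## 6. Conclusion

Over finite ranges, the equilibrium reading of nonrecursive models is correct if the mechanisms share a clock. Every uniquely solvable model is then the limit of recursive temporal equations with the same dependencies, and reversibility loses none of its generality. Without a clock, the reading commits us to a closest-world semantics. With unbounded delays, it commits us to a condition that no algorithm can check.

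These results concern deterministic mechanisms whose only means of communication is the values of the variables in the signature. I have not treated randomized mechanisms or infinite ranges. I also do not know whether membership in $\mathcal T_{\rm del}$ is decidable when there are arbitrarily many variables with three values each.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.1

**Part (a).** Necessity follows from Lemma 2.1(a). For sufficiency, I use a search that stops at a solution, as in Hart and Mas-Colell (2006), and then replace its random choices by counters.

An *instruction* for $X$ is a pair in $\mathcal R(X)\times\{\text{awake},\text{asleep}\}$. Suppose first that the mechanism for $X$ receives an instruction from outside at each step. It stores one such pair, whose first component is its output, and it stores a value for each parent. It is *disturbed* if at least one of the following holds:

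- it is awake;
- its equation fails in the current state;
- the current value of a parent differs from the stored value.

A disturbed mechanism replaces its pair by the instruction, and an undisturbed one keeps its pair. Both then store the current values of the parents.

Fix $(u,\alpha)$. A *configuration* is the stored data of all the free mechanisms. It is *final* if none is disturbed. A final configuration never changes, whatever the instructions.

I claim that from each configuration some sequence of instructions leads to a final one. If the current state is a solution, tell every mechanism to keep its value and sleep. The next configuration is final.

Otherwise, let $X$ be a free variable whose equation fails. Let $\Delta$ consist of $X$ and its descendants along paths of free variables. Tell the free variables outside $\Delta$ to keep their values throughout what follows. For $|\mathcal V|$ steps, tell those in $\Delta$ to change their values and be awake. The variable $X$ obeys at once, and each change disturbs the free children at the next step. So all of $\Delta$ is awake at the end.

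Now tell $\Delta$ to take its values in a solution under the intervention that fixes everything else as it is. The equations of $\Delta$ then hold. A free variable outside $\Delta$ has no parent in $\Delta$, so its equation holds iff it held before. The number of failing equations has dropped, and the claim follows by induction.

There is even one sequence of instructions that works from all configurations. To build it, go through the finitely many configurations in turn. For each, apply the sequence built so far, and append a sequence that makes the result final. Let $M$ bound the lengths of these sequences over all $(u,\alpha)$.

Finally, give $X$ a counter modulo $p_X$ that advances at every step. The counter selects the instruction from a cyclic list of length $p_X$ in which every word of $M$ instructions appears. Take the $p_X$ to be distinct large primes. By the Chinese remainder theorem, every synchronous run reaches a time when each free mechanism is at the start of its part of the required sequence. So every run converges to a solution. Applying this with only $X$ free gives (∗).

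For the other two parts, I first show that memory is of no use without a clock. The reason is that a slow variable cannot be told from a frozen one, as in Fischer, Lynch, and Paterson (1985).

**Lemma A.1:** *In the sequential and delayed regimes, if some implementation of $T$ converges, then the plain implementation converges.*

**Proof:** Let $P$ be a convergent implementation, and let $v$ be a run of the plain one. Increase $t_0$ so that every free variable has already been active. Then each free value $v_X(t_0)$ is a value of $F_X$. By (∗), it is the output of some internal state of $P$.

I construct a run $v'$ of $P$ and a strictly increasing function $\theta$ with $v'(\theta(t))=v(t)$. Up to $t_0$, let $\theta(t)=t$ and $v'=v$, and start $P$ in the internal states just chosen.

Given $\theta(t)$, perform $m\ge1$ steps in which the active variables are those active at time $t$ in $v$. In the delayed regime, use the reading times $\theta(\tau_{XY}(t))$ throughout these steps. In the sequential regime, use the current times; the input of the one active variable then stays the same.

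In both cases, each active mechanism repeatedly receives the input that it had at time $t$ in $v$. By (∗), for large enough $m$ the resulting state is $v(t+1)$. Put $\theta(t+1)=\theta(t)+m$.

The run $v'$ belongs to the same regime as $v$. It is eventually constant, so $v$ is too. ∎

**Part (b).** Suppose there is no cycle of corrections. Every change in a sequential run of the plain implementation is a correction, so there are only finitely many changes.

Given a cycle of corrections, fix the variables that it does not change, and repeat the cycle forever. This is a nonconvergent sequential run of the plain implementation. By Lemma A.1, no implementation converges.

**Part (c).** Suppose that $T$ sustains an oscillation $(v,\sigma)$ of period $N$. Fix the nonmoving variables, keep the others active, and put
$$\tau_{XY}(t)=\sigma_{XY}(t+1)-mN.$$
For large enough $m$ and then large enough $t_0$, we have $0\le\tau_{XY}(t)\le t$ for all $t\ge t_0$. This gives a nonconvergent run of the plain implementation. By Lemma A.1, no implementation converges.

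Conversely, suppose that the plain implementation has a nonconvergent run $v$. I extract an oscillation using Higman's (1952) lemma, as is done for lossy channels (Abdulla & Jonsson, 1996). The form needed is this: in any infinite sequence of $k$-tuples of words over a finite alphabet, some tuple is componentwise a subsequence of a later one.

Increase $t_0$ so that each free variable has been active. An inactive variable can be regarded as repeating its last reading. So we may assume that all free variables are always active.

Let $w_{XY}(t)$ be the word $v_Y(\tau_{XY}(t)),\ldots,v_Y(t)$. Choose times $t_0<t_1<t_2<\cdots$ such that $v$ is nonconstant on each $(t_i,t_{i+1}]$, and $\tau_{XY}(t_{i+1})>t_i$ for all $X,Y$. By Higman's lemma, two of these times $s<t$ are such that each $w_{XY}(s)$ is a subsequence of $w_{XY}(t)$. Put $N=t-s$, and let $v^*$ be the sequence of period $N$ that equals $v$ on $(s,t]$.

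Fix a free $X$ and a variable $Y\ne X$, and write $\tau$ for $\tau_{XY}$. There is an increasing map $\eta:[\tau(s),s]\to[\tau(t),t]$ with $v_Y(\eta(j))=v_Y(j)$. For $s\le r<t$, define
$$\sigma(r+1)=\begin{cases}\eta(\tau(r))-N&\text{if }\tau(r)\le s,\\ \tau(r)&\text{if }\tau(r)>s.\end{cases}$$
Since $\tau(t)>s$, both cases give $v^*_Y(\sigma(r+1))=v_Y(\tau(r))$.

The values in the first case are at most $s$ and those in the second exceed $s$, so $\sigma$ is nondecreasing on $(s,t]$. Moreover,
$$\sigma(t)\le\tau(t)\le\eta(\tau(s))=\sigma(s+1)+N.$$
So $\sigma$ remains nondecreasing when extended by $\sigma(r+N)=\sigma(r)+N$. Every moving variable of $v^*$ is free, so these maps make $v^*$ an oscillation that $T$ sustains.

It remains to show that a model that sustains no oscillation is uniquely solvable. Solutions exist because the plain implementation converges. Alternating between two solutions under the same $(u,\alpha)$, with each $\sigma_{XY}$ the identity, would give a sustained oscillation. ∎

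### A.2 Proof of Theorem 3.2

The main step is a filter that finds the fixed point of an unknown function while seeing only the function's responses.

**Lemma A.2:** *Let $R=\{1,\ldots,r\}$, let $K\ge1$, and put $B=(r+2)K$. There is a function $f:R^{3B}\to R$, with $f(a,\ldots,a)=a$, that has the following property. Suppose that $g:R\to R$ has exactly one fixed point $x^*$, and that sequences $x$ and $y$ satisfy*

*(i) $x(t)=f(y(t-3B),\ldots,y(t-1))$ for $t\ge0$;*

*(ii) $y(t)=g(x(t))$ whenever $t\ge K-1$ and $x$ is constant on $[t-K+1,t]$.*

*Then $x(t)=x^*$ for all $t\ge6B$.*

**Proof:** Call a time $t$ *quiet* if $y(t-B)=\cdots=y(t-1)$. Call it an *alarm* if it is quiet and $y(t)\ne y(t-1)$. The $B-1$ times after an alarm are not quiet, so alarms are at least $B$ apart.

To define $x(t)$, let $s$ be the latest alarm in $[t-2B,t-1]$, if there is one.

1. If $s$ exists and $t-s\le rK$, output $\lceil(t-s)/K\rceil$.
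2. If $s$ exists and $t-s>rK$, output the least $j\in R$ with $y(s+jK)=j$, or 1 if there is none.
3. If $s$ does not exist and $t$ is quiet, output $y(t-1)$.
4. Otherwise, output 1.

These rules use only $y(t-3B),\ldots,y(t-1)$. On a constant input, rule 3 applies, so $f(a,\ldots,a)=a$.

*Case 1: there is an alarm $s\in[0,5B]$.* At all times in $[s+1,s+B]$, the latest earlier alarm is $s$. By rule 1, $x$ equals $j$ for the $K$ steps ending at $s+jK$. By (ii), $y(s+jK)=g(j)$ for each $j\in R$. So rule 2 outputs $x^*$. Using (ii) again, the following statement holds for $t=s+B$:

> $x=x^*$ on $[s+rK+1,t]$, $y=x^*$ on $[s+(r+1)K,t]$, and there is no alarm in $(s,t]$.

Suppose that it holds for some $t\ge s+B$. If $t+1\le s+2B$, rule 2 gives $x(t+1)=x^*$. Otherwise $t+1$ is quiet and rule 3 gives the same value. By (ii), $y(t+1)=x^*$, so $t+1$ is not an alarm. The statement thus holds for all later $t$. Since $s+rK+1\le6B$, we are done.

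*Case 2: there is no alarm in $[0,5B]$.* Only rules 3 and 4 apply on $[2B,5B]$. Some time $t_1\in[2B,4B]$ is quiet. For if not, then $x=1$ on that interval, so $y=g(1)$ on $[3B,4B-1]$, which makes $4B$ quiet after all.

Let $a=y(t_1-1)$. A quiet time that is not an alarm is followed by a quiet time. Hence $x=y=a$ on $[t_1,5B]$. By (ii), $g(a)=a$, so $a=x^*$. By induction, rule 3 and (ii) keep both sequences at $x^*$ from then on, and no alarm occurs. ∎

To prove the theorem, list the variables as $X_1,\ldots,X_n$ in any order, with range sizes $r_1,\ldots,r_n$. Put
$$K_0=D+1,\qquad K_i=(6r_i+13)K_{i-1},\qquad C_i=K_i-D-1.$$
Let $f_{X_i}$ be the function given by Lemma A.2 for $r=r_i$ and $K=K_{i-1}$. It has at most $L=K_n$ arguments, and we pad it to $L$ arguments by ignoring the older ones.

Call sequences that satisfy the hypotheses of the theorem a *trajectory* under $(u,\alpha)$. I show by induction on $i$ that, if all free variables are among $X_1,\ldots,X_i$, then every trajectory equals the solution from time $C_i$ on. This is trivial for $i=0$. In the inductive step we may assume that $X_i$ is free, since $C_i\ge C_{i-1}$.

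For $a\in\mathcal R(X_i)$, let $w^a$ be the solution under $\alpha$ extended by $X_i\gets a$. Put
$$g(a)=F_{X_i}(u,w^a_{-X_i}).$$
The solutions under $\alpha$ are exactly the states $w^a$ with $g(a)=a$. So $g$ has exactly one fixed point $x^*$.

Suppose that $v_{X_i}=a$ on an interval $[t-K_{i-1}+1,t]$ of nonnegative times. After a shift of time, this segment is the beginning of a trajectory under $\alpha$ extended by $X_i\gets a$: simply continue it with $X_i$ held fixed. By the inductive hypothesis, $v=w^a$ on
$$[t-K_{i-1}+1+C_{i-1},\,t]=[t-D,\,t].$$
Hence $y_{X_i}(t)=g(a)$, which is condition (ii) of Lemma A.2.

The lemma shows that $v_{X_i}=x^*$ from time $6(r_i+2)K_{i-1}$ on. By the inductive hypothesis again, $v=w^{x^*}$ from time $6(r_i+2)K_{i-1}+C_{i-1}=C_i$ on. This completes the induction. Since $C_n\le L$, the theorem follows. ∎

### A.3 Proof of Theorem 4.1

The synchronous case is Halpern's theorem, since $\mathcal T_{\rm syn}=\mathcal T_{\rm uniq}$. For the other two, I first show that the added schemes define the right subclasses of $\mathcal T_{\rm uniq}$. For Osc, this is Theorem 3.1(c).

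Suppose that $T\in\mathcal T_{\rm seq}$ satisfies the antecedent of an instance of Loop. Let $w^i$ be the solution under $\alpha_i$, with indices modulo $k+1$. Since $w^i$ agrees with $\alpha_{i+1}$, we have $w^{i+1}\le w^i$ in the order given by Theorem 3.3. So all the $w^i$ are equal, and $w^0$ agrees with $\alpha_k$.

Suppose instead that $T\in\mathcal T_{\rm uniq}-\mathcal T_{\rm seq}$. Take a cycle of corrections $v^0,\ldots,v^k,v^0$. Let $X^i$ be the variable corrected on entering $v^i$, and let $\alpha_i$ fix all the other variables as in $v^i$. Then $v^i$ is the solution under $\alpha_i$ and agrees with $\alpha_{i+1}$, so the antecedent of Loop holds. The equation of $X^k$ holds in $v^k$, so the next correction changes a different variable. Hence $v^0$ does not agree with $\alpha_k$, and Loop fails.

Soundness follows. For completeness, let $\varphi$ be valid in one of the two subclasses. For each of the finitely many uniquely solvable models outside it, choose an instance of the added scheme that fails in that model. Let $\psi$ be the conjunction of these instances. Then $\psi\Rightarrow\varphi$ is valid in $\mathcal T_{\rm uniq}$, so it is provable in $\mathrm{AX}_{\rm uniq}$ by Halpern's theorem. Thus $\varphi$ is provable in the extended system. ∎

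### A.4 Proof of Theorem 5.1

The idea is that the signals in transit store a word, which circulates and is compared with shifted copies of itself. A failed comparison destroys a letter, and letters are never replaced. Comparing a sequence with its shifts in order to encode a tiling is in the spirit of Aanderaa and Lewis (1974). Using a quantity that cannot increase to rule out losses is an idea of Mayr (2003).

A *domino system* is a finite nonempty set $\Sigma$ with relations $H_1,H_2\subseteq\Sigma^2$. A *tiling* is a map $c:\mathbb Z^2\to\Sigma$ such that, for all $i$ and $j$,
$$(c(i,j),c(i+1,j))\in H_1,\qquad(c(i,j),c(i,j+1))\in H_2.$$
It is *periodic* if some $M\ge1$ is a period in both coordinates. It is undecidable whether a domino system has a periodic tiling (Gurevich & Koryakov, 1972).

Define a *helical tiling* to be a periodic sequence $s:\mathbb Z\to\Sigma$, together with integers $a$ and $b$, such that for all $n$,
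$$(s(n),s(n+a))\in H_1,\qquad(s(n),s(n+b))\in H_2.$$

**Lemma A.3:** *It is undecidable whether a domino system has a helical tiling.*

**Proof:** Given $(\Sigma,H_1,H_2)$, define a system on $\Sigma\times\{0,1\}$ by
$$H_1'=\{((p,i),(q,i)):(p,q)\in H_1,\ i\in\{0,1\}\},$$
$$H_2'=\{((p,i),(q,0)):(p,q)\in H_2,\ i\in\{0,1\}\}\cup\{((p,0),(p,1)):p\in\Sigma\}.$$
Call the second component the mark.

A helical tiling of the new system gives the periodic tiling $c(i,j)=s(ia+jb)$. The mark is constant along each row. A row marked 1 repeats the row below it, which is marked 0. Deleting the rows marked 1 gives a periodic tiling of the original system.

Conversely, take a tiling of the original system with period $M$. Mark its rows 0, and insert a copy marked 1 above every $M$th row. This gives a tiling $c'$ of the new system with horizontal period $M$ and vertical period $M+1$. Put $s(n)=c'(n,n)$, $a=M+1$, and $b=-M$. Then $s(n+a)=c'(n+1,n)$ and $s(n+b)=c'(n,n+1)$, so this is a helical tiling. ∎

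**The model.** Given a domino system, define a model $T$ with variables $X,Y,Z$. Each has range $\{\bot\}\cup(\mathbb Z_2\times\Sigma\times\Sigma)$. A value other than $\bot$ is *live*. It has a *phase* in $\mathbb Z_2$ and two *slots*, each holding a letter. Number the six slots by writing live values as
$$X=(p;\ell_0,\ell_2),\qquad Y=(p;\ell_1,\ell_4),\qquad Z=(p;\ell_3,\ell_5).$$
When the two arguments of an equation are live and have the same phase $p$, put
$$\begin{aligned}F_X&=(p+1;\ell_5,\ell_1)&&\text{if }(\ell_5,\ell_1)\in H_1,\\F_Y&=(p+1;\ell_0,\ell_3),\\F_Z&=(p+1;\ell_2,\ell_4)&&\text{if }(\ell_2,\ell_4)\in H_2.\end{aligned}$$
In every other case the value is $\bot$.

Let $V_k$ be the variable that contains slot $k$, so that $V_0,\ldots,V_5$ are $X,Y,X,Z,Y,Z$. Whenever the equation for $V_k$ gives a live value, slot $k$ is copied from slot $k-1$ (modulo 6), and the phase is flipped.

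The model is uniquely solvable. This is clear when at most one variable is free. Suppose that $A$ and $A'$ are free and that $A''$ is the third variable. If $A$ is live in a solution, then $A'$ and $A''$ are live with a common phase, and $A$ has the other phase. But for $A'$ to be live, $A$ and $A''$ must have the same phase. So every free variable must be $\bot$, and this does give a solution.

**From a helical tiling to an oscillation.** Given $(s,a,b)$, put $r(t)=s(\lfloor t/2\rfloor)$. With phases taken modulo 2, define
$$\begin{aligned}v_X(t)&=(t;\ r(t),\ r(t+2a)),\\v_Y(t)&=(t+1;\ r(t),\ r(t+1)),\\v_Z(t)&=(t+1;\ r(t),\ r(t+2b)).\end{aligned}$$
Substitution gives
$$\begin{aligned}v_X(t)&=F_X(v_Y(t+2a),\ v_Z(t-2b)),\\v_Y(t)&=F_Y(v_X(t),\ v_Z(t+1)),\\v_Z(t)&=F_Z(v_X(t-2a),\ v_Y(t+2b-1)).\end{aligned}$$
The sequence $v$ is periodic and nonconstant, so $T$ sustains an oscillation. Subtracting a multiple of the period from each time on the right turns it into a nonconvergent sequence with constant positive lags.

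**From an oscillation to a helical tiling.** Suppose that $T$ sustains $(v,\sigma)$, of period $N$.

*Step 1: every variable takes both phases.* A moving variable needs a moving argument, so two variables $A$ and $A'$ move. Let $A''$ be the third. Since $A$ moves, it takes a live value, say of phase $p$. By the equation for $A$, both $A'$ and $A''$ take phase $p+1$. By the equation for $A'$, the variable $A''$ also takes phase $p$. So $A''$ moves and takes both phases. Its equation then shows that $A$ and $A'$ take both phases as well.

*Step 2: nothing is lost.* Fix a slot $k$, and consider only the times at which $V_k$ is live. At each such time, record the phase and the letter in slot $k$. Divide these times into *stretches*, that is, maximal consecutive groups on which the recorded pair is constant. By Step 1, the stretches are finite.

Number the stretches in order by $\mathbb Z$, and let $w_k(n)$ be the pair recorded on the $n$th. Then $w_k(n)\ne w_k(n+1)$. Translation by $N$ takes the $n$th stretch to the $(n+m_k)$th, for some $m_k\ge1$.

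Apply $\sigma_{V_kV_{k-1}}$ to the first time of the $n$th stretch of slot $k$. The result is a time at which $V_{k-1}$ is live, so it lies in some stretch $\pi_k(n)$ of slot $k-1$. By the equation for $V_k$, the pair $w_k(n)$ is $w_{k-1}(\pi_k(n))$ with its phase flipped.

The map $\pi_k$ is nondecreasing. It is strictly increasing because $w_k(n)\ne w_k(n+1)$. It also satisfies
$$\pi_k(n+m_k)=\pi_k(n)+m_{k-1}.$$
Hence $m_k\le m_{k-1}$. The slots form a cycle, so all six numbers $m_k$ are equal, and each $\pi_k$ is a translation. Thus $w_k$ is a shift of $w_{k-1}$ with all phases flipped.

*Step 3: extracting the tiling.* The two slots of a variable need not change at the same moments, but they do share their changes of phase. Divide the live times of each variable into *blocks*, that is, maximal consecutive groups of constant phase. Number the blocks in order by $\mathbb Z$. Let $s_k(n)$ be the letter in slot $k$ at the first time of the $n$th block of $V_k$. Each $s_k$ is periodic.

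Up to a shift, $s_k$ is obtained from $w_k$ by keeping the letters at those positions where the phase differs from the preceding one. Flipping all phases does not affect this operation. By Step 2, each $s_k$ is therefore a shift of $s_0$, say $s_k(n)=s_0(n+e_k)$.

Every live value of $X$ is a value of $F_X$, and every live value of $Z$ is a value of $F_Z$. Looking at the first time of each block gives
$$(s_0(n),s_2(n))\in H_1,\qquad(s_3(n),s_5(n))\in H_2$$
for all $n$. So $s_0$, with $a=e_2$ and $b=e_5-e_3$, is a helical tiling.

**Conclusion of the proof.** The tables of $T$ are computable from the domino system. If the system has a helical tiling, then both questions in the theorem have the answer no. If it has none, then $T$ sustains no oscillation. By Theorem 3.1(c) and Lemma A.1, its plain implementation then converges in the delayed regime, and in particular with constant lags. So both questions have the answer yes. By Lemma A.3, neither question is decidable. ∎
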